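# The Optimal Complexity of Mini-batch Empirical Risk Minimization under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many mini-batches are needed to solve a regularized empirical risk minimization problem when the batches are drawn from an arbitrary distribution, or from distributions chosen adaptively within an arbitrary family. Up to logarithms and a factor $\tau^{o(1)}$, the answer is
$$\tau+\max_{1\le k\le\tau}k\sqrt{\sigma(k-1)/\lambda}.$$
Here $\lambda$ is the regularization parameter, $\tau$ is the number of batches needed to see every example, and $\sigma(k)$ measures how accurately an average can be estimated from $k$ batches. The formula holds when every loss is convex and, with a different $\sigma$, when only the average is convex.

A multilevel dual free algorithm attains this bound, and no randomized method beats it, even on quadratics. We also identify the best samplings with prescribed marginals, and show that expected separable overapproximations can misjudge a sampling by a polynomial factor.

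**Keywords:** Arbitrary Sampling, Mini-batch, Dual Free, Variance Reduction, Lower Bounds

## 1 Introduction

This paper concerns the regularized Empirical Risk Minimization (ERM) problem
$$\min_{w\in\mathbb R^d}P(w):=f(w)+\frac\lambda2\|w\|^2,\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{P}$$
with smooth losses $f_i$ and $\lambda>0$. Linear predictors, $f_i(w)=\phi_i(x_i^Tw)$, are a special case. A mini-batch method sees only a random subset of the losses in each iteration. The distribution of that subset is called a *sampling*.

Many methods have been analysed for arbitrary samplings. They include Quartz (Qu et al., 2015), dual free SDCA (Csiba and Richtárik, 2015), primal-dual splitting (Chambolle et al., 2018), and variants of SVRG and Katyusha (Horváth and Richtárik, 2019; Qian et al., 2021). In these analyses the sampling enters through its marginals and a second moment bound for a single batch, typically an Expected Separable Overapproximation (ESO) (Qu and Richtárik, 2016).

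He, Tappenden and Takáč (2018) let the marginals change during the run, and constructed a fixed-size sampling that realizes them. They treated both convex losses and nonconvex losses with a convex average. Their work raises the question studied here: given the samplings that a method may use, how fast can (P) be solved?

Known lower bounds concern methods that access one loss at a time. For convex losses with a common condition number $\kappa$, the complexity is about $n+\sqrt{n\kappa}$ (Woodworth and Srebro, 2016; Lan and Zhou, 2018). For a convex average, about $n+n^{3/4}\sqrt\kappa$ gradients suffice (Shalev-Shwartz, 2016; Allen-Zhu, 2018). Zhou and Gu (2019) matched this for linear-span methods under mean-square smoothness. Peng et al. (2026) proved lower bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz objectives. None of these results accounts for the joint law of a batch.

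**Notation and Assumptions.** Let $[n]=\{1,\dots,n\}$. Each $\nabla f_i$ is Lipschitz with constant $L_i>0$. We write
$$\bar L=\frac1n\sum_iL_i,\qquad\kappa=\bar L/\lambda,$$
and assume $\kappa\ge1$. An instance is *admissible* in **Case I** if every $f_i$ is convex, and in **Case II** if $f$ is convex. The minimizer of (P) is $w^*$. For a function $h$ we put $G_h(x)=h(x)-\min h$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.1 Contributions

**An algorithm for every family of samplings.** Theorem 1 attains the bound in the abstract in both cases. The method uses no conjugate functions and evaluates at most two gradients per sampled loss.

**A matching lower bound.** Theorem 2 shows that this is nearly optimal for every family of samplings and every choice of $L_1,\dots,L_n$. It covers methods that adapt the sampling to everything they have observed.

**Optimal samplings with given marginals.** Theorem 3 gives a closed formula for the best complexity compatible with prescribed marginals. Any fixed-size sampling without positive correlations nearly attains it. The sampling of He et al. (2018) can lose a factor $n^{1/2-o(1)}$, whatever method uses it.

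**Rates beyond ESO.** We exhibit two samplings with the same marginals and comparable ESO parameters whose complexities differ by $n^{1/4-o(1)}$. The faster rate comes from combining several batches with weights of both signs.

### 1.2 Outline

Section 2 presents the model and the algorithm, and Section 3 its analysis. Section 4 contains the lower bound. Section 5 applies both to specific mini-batch schemes. The proofs are collected in the appendix.

## 2 The Multilevel Dual Free Algorithm

Fix a nonempty family $\mathcal F$ of samplings, and assume that every index has positive probability under some member. The family may be a single distribution, or all distributions that respect a constraint such as a batch size or a placement of the data on machines.

**Definition 1 (Complexity).** In iteration $t$ a *method* selects a sampling from $\mathcal F$ and sees a batch $S_t$ drawn from it. It then names a list of points, whose length is bounded independently of $d$. It receives $f_i$ and $\nabla f_i$ at those points for all $i\in S_t$. All choices may depend on the past and on private randomness.

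We write $T(\epsilon)$ for the least number of iterations in which some method returns $\hat w$ with
$$\mathbf P\big(\|\hat w-w^*\|\le\epsilon\|w^*\|\big)\ge3/4$$
on every admissible instance in every dimension.

We compare optimization with the simpler task of estimating an average.

**Definition 2 (Plan).** A *$k$-step plan* draws $k$ batches. Each sampling is selected from $\mathcal F$ using only the earlier batches and private randomness. From the same information the plan outputs square-integrable weights $c\in\mathbb R^n$ that vanish outside the union $U$ of the batches. Its error on vectors $a_1,\dots,a_n$ of a Euclidean space is
$$\operatorname{err}(a)=\mathbf E\Big\|\frac1n\sum_i(c_i-1)a_i\Big\|^2.$$
The *cover time* $\tau$ is the least $k$ for which some $k$-step plan has $\mathbf P(U=[n])\ge1/2$.

The weights may be negative or biased. Repeating a covering plan $\lceil\log_2(1/\delta)\rceil$ times yields an exact gradient with probability at least $1-\delta$.

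The algorithm works with subproblems. A triple $(\mu,y,g)$ specifies the function
$$\Phi(x)=f(x)+\langle g-\nabla f(y),x\rangle+\frac\mu2\|x-y\|^2.\tag{1}$$
In both cases $\Phi$ is $\mu$-strongly convex, and $\nabla\Phi(y)=g$. To find its gradient at another point $x$ we need only the difference $\nabla f(x)-\nabla f(y)$. The routine $\mathrm{Estimate}(x,y,\beta)$ of Section 3.3 approximates this difference with accuracy parameter $\beta$.

We use the parameters
$$s=\exp\sqrt{\log(16\tau)\log\log(16\tau)},\qquad s_0=\max\{2,\sqrt\kappa/\tau\},\qquad\mu_\ell=s_0^2s^{2\ell}\lambda,$$
$$N=\lceil4s\log(60s)\rceil,\qquad N_0=\lceil3s_0\log(3\kappa/\epsilon)\rceil.$$

**Algorithm 1: $\mathrm{Solve}(\ell,y,g)$**

1. Set $\mu=\mu_\ell$. If $\mu\ge30s\bar L$, return $y-g/\mu$.
2. Set $x_0=z_0=y$.
3. For $t=0,\dots,N-1$:
   - $\Delta_t=\mathrm{Estimate}\big(x_t,y,\mu/(5760s)^2\big)$;
   - $g_t=g+\Delta_t+\mu(x_t-y)+(s-1)\mu(x_t-z_t)$;
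   - $x_{t+1}=\mathrm{Solve}(\ell+1,x_t,g_t)$ and $z_{t+1}=x_t+s(x_{t+1}-x_t)$.
4. Return $x_N$.

**Algorithm 2: Multilevel dual free method**

1. Set $x_0=z_0=0$.
2. For $t=0,\dots,N_0-1$:
   - let $h_t(x)=P(x)+\frac{(s_0^2-1)\lambda}2\big\|x-\frac{s_0x_t+z_t}{s_0+1}\big\|^2$ and $y=x_t$;
   - repeat $\lceil\log(20s_0)\rceil$ times: compute $\nabla h_t(y)$ by covering, and set $y\leftarrow\mathrm{Solve}(0,y,\nabla h_t(y))$;
   - set $x_{t+1}=y$ and $z_{t+1}=x_t+s_0(x_{t+1}-x_t)$.
3. Return $x_{N_0}$.

### 2.1 The algorithm as nested variance reduction

Each level is an accelerated proximal point method (Güler, 1992; Frostig et al., 2015; Lin et al., 2015). Deeper levels are called more often, but they are more strongly convex and tolerate cheaper estimates. Nested reference points appear in Zhou et al. (2018). Recursion over increasing regularization is used for linear systems by Dereziński and Sidford (2025).

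Here an estimation error changes only the linear term of a subproblem. Every subproblem therefore stays convex, whatever the signs of the weights or the curvature of the individual losses.

## 3 Convergence Analysis

The two cases differ only in what is known about the vectors $\nabla f_i(x)-\nabla f_i(y)$ whose average has to be estimated.

### 3.1 Case I: Convex losses

Convexity bounds a weighted sum of the squared norms of these vectors. Accordingly, define
$$\sigma_{\rm I}(k)=\inf_{k\text{-step plans}}\ \sup\Big\{\operatorname{err}(a):\ \frac1n\sum_i\frac{\|a_i\|^2}{L_i}\le1\Big\}.\tag{2}$$
This is an ESO-type constant for $k$ batches taken together, optimized over the weights.

### 3.2 Case II: Convex average

Now only the individual Lipschitz bounds are available, and we define
$$\sigma_{\rm II}(k)=\inf_{k\text{-step plans}}\ \sup\big\{\operatorname{err}(a)^{1/2}:\ \|a_i\|\le L_i\text{ for all }i\big\}.\tag{3}$$
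For a fixed law of $U$ and $L_i\equiv1$, the square of (3) is the semidefinite program that Chen et al. (2020) introduced for worst-case mean estimation.

### 3.3 The complexity bound

Let $\sigma$ denote (2) or (3), according to the case, and put
$$\mathcal C=\max_{1\le k\le\tau}k\sqrt{\sigma(k-1)/\lambda}.\tag{4}$$
We add the subscript I or II when the case matters. In both cases $\sigma(k)\le\sigma(0)=\bar L$, so $\mathcal C\ge\sqrt\kappa$.

The routine $\mathrm{Estimate}(x,y,\beta)$, with failure probability $\delta\le1/4$, is defined as follows.

- If no $k<\tau$ has $\sigma(k)<\beta$, it computes $\nabla f(x)-\nabla f(y)$ by covering.
- Otherwise it takes the least such $k$, and a $k$-step plan whose supremum in (2) or (3) is below $\beta$. It draws $O(\log(1/\delta))$ independent copies of $\frac1n\sum_ic_i(\nabla f_i(x)-\nabla f_i(y))$. Among the balls that are centred at a copy and contain more than half of the copies, it returns the centre of the smallest.

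The last step is the median device of Nemirovski and Yudin (1983).

**Lemma 1.** *Let $\Phi$ have the form (1), and let $0<\beta\le\mu$. Then $\mathrm{Estimate}(x,y,\beta)$ uses $O(\mathcal C\sqrt{\lambda/\beta}\,\log(1/\delta))$ iterations. With probability at least $1-\delta$, its error $e$ satisfies*
$$\|e\|\le12\sqrt{\beta\,(G_\Phi(x)+G_\Phi(y))}.$$

The next lemma describes one inexact accelerated step.

**Lemma 2.** *Let $\Phi$ be differentiable and $\mu$-strongly convex with minimizer $x^*$, and let $s\ge2$ be arbitrary. Define*
$$\psi(x,z)=\Big(G_\Phi(x)+\frac\mu2\|z-x^*\|^2\Big)^{1/2},\qquad h(\xi)=\Phi(\xi)+\frac{(s^2-1)\mu}2\Big\|\xi-\frac{sx+z}{s+1}\Big\|^2,$$
*and $\tilde h=h+\langle e,\cdot\rangle$. If $G_{\tilde h}(x^+)\le(20s)^{-2}G_{\tilde h}(x)$ and $z^+=x+s(x^+-x)$, then*
$$\psi(x^+,z^+)\le\Big(1-\frac3{8s}\Big)\psi(x,z)+\frac{2\|e\|}{s\sqrt\mu}.$$

**Theorem 1.** *Let $0<\epsilon\le1/4$ and $\Lambda=\log(2\tau\kappa\log(1/\epsilon))$. In both cases, and for every $\mathcal F$ and $L_1,\dots,L_n$, Algorithm 2 gives*
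$$T(\epsilon)=O\big((\tau+\Gamma\,\mathcal C)\,\Lambda^3\log(1/\epsilon)\big),$$
*where $\Gamma=\exp\big(O(\sqrt{\log(16\tau)\log\log(16\tau)})\big)=\tau^{o(1)}$.*

## 4 A Matching Lower Bound

The argument has three steps. We first find vectors whose average stays hidden for many batches. We then build quadratic losses that force a linear-span method to uncover this average repeatedly. Finally we pass from linear-span methods to all methods.

For vectors $v_1,\dots,v_n$, let $\Pi_U$ be the orthogonal projector onto $\operatorname{span}\{v_i:i\in U\}$.

**Lemma 3.** *Let $k$ attain the maximum in (4), and let $J=\lceil\log_2(2\tau^4)\rceil$. There are $v_1,\dots,v_n\in\mathbb R^n$ with average $\rho u$, where $\|u\|=1$, such that:*

1. *$\|v_i\|\le L_i$ for all $i$, and $\sigma(k-1)/150\le\rho\le\bar L$;*
2. *in Case I, $\frac1n\sum_i\|v_i\|^2/L_i<\rho$;*
3. *every plan with $\lfloor(k-1)/J\rfloor$ steps has $\|\Pi_Uu\|^2\le1/2$ with probability at least $1/2$.*

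Call a set $U$ *blind* if $\|\Pi_Uu\|^2\le1/2$. Split a sequence of batches into consecutive *windows*: a window closes as soon as the union of its batches is no longer blind, and the next window starts with the following batch.

For quadratic losses $f_i(x)=\frac12\langle x,A_ix\rangle-\langle g_i,x\rangle$, define
$$\mathcal K_0=\{0\},\qquad\mathcal K_t=\mathcal K_{t-1}+\sum_{i\in S_t}\big(A_i\mathcal K_{t-1}+\mathbb Rg_i\big).$$
This space contains everything that a linear-span method can reach in $t$ iterations.

**Lemma 4.** *Let $r=\lceil\log_2(2\sqrt\kappa)\rceil$. For every $T\ge1$ there is an admissible quadratic instance, with minimizer $x^*\ne0$, such that*
$$\operatorname{dist}(x^*,\mathcal K_T)\ge0.9\exp\big(-2M(r+2)\sqrt{\lambda/\rho}\big)\,\|x^*\|$$
*for every batch sequence. Here $M$ is the number of windows that start by time $T$.*

The instance places the chain of Nesterov (2004) in a tensor algebra, using the creation operators familiar from free probability (Voiculescu et al., 1992). The next lemma is a version for several matrices of the reduction to Krylov methods (Nemirovski and Yudin, 1983; Chewi et al., 2023).

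**Lemma 5.** *Fix an admissible quadratic instance with minimizer $x^*$, and a method that makes $T$ iterations. There is a random admissible quadratic instance with $\|w^*\|=\|x^*\|$ on which, with probability at least $0.9$,*
$$\|\hat w-w^*\|\ge0.9\operatorname{dist}(x^*,\mathcal K_T).$$
*Here $\mathcal K_T$ is formed from the fixed instance and the batches drawn in the run.*

**Theorem 2.** *Let $0<\epsilon\le1/4$. In both cases, and for every $\mathcal F$ and $L_1,\dots,L_n$,*
$$T(\epsilon)\ge\tau\qquad\text{and}\qquad T(\epsilon)=\Omega\Big(\frac{\mathcal C\log(1/\epsilon)}{\log(2\tau)\log(2\kappa)}\Big).$$
*Both bounds hold even if the losses are required to be quadratic.*

Thus $\tau+\mathcal C$ is the complexity of (P), up to $\Gamma$ and logarithms. Algorithm 2 never looks at a gradient when it selects a sampling. Adapting the probabilities to observed residuals therefore cannot improve the worst case by more than these factors, for any family $\mathcal F$.

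The two cases can also be compared in general. The iteration count of accelerated descent with exact gradients is about $\tau\sqrt\kappa$.

**Corollary 1.** *For every $\mathcal F$, we have $\mathcal C_{\rm II}\le(\mathcal C_{\rm I}\cdot\tau\sqrt\kappa)^{1/2}$.*

The known rate $n^{3/4}\sqrt\kappa$ is this geometric mean for serial uniform sampling.

**Remark 1.** We note the limits of these results.

- Only batches are counted. The work of finding good plans is not, although it is independent of the losses. In Section 5 the plans are explicit.
- The method gets no information about unsampled losses. In particular, the full residual vector used by He et al. (2018) must be paid for.
- Theorem 1 applies to linear predictors, but the hard instances are general quadratics of high dimension.
- We do not know whether the factor $\Gamma$ is necessary.

## 5 Mini-batch Samplings

In this section $\mathcal F$ consists of one sampling $S$, with marginals $q_i=\mathbf P(i\in S)>0$. Union bounds give
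$$\frac1{2\min_iq_i}\le\tau\le\Big\lceil\frac{\log(2n)}{\min_iq_i}\Big\rceil.$$
So the marginals essentially determine $\tau$. They do not determine $\mathcal C$.

### 5.1 The best sampling with given marginals

Put $M_i=L_i$ in Case I, and $M_i=\big(\sum_{j:\,q_j\le q_i}L_j^2\big)^{1/2}$ in Case II. Let
$$\mathcal C^\circ=\max\Big\{\sqrt\kappa,\ \max_i\frac1{q_i}\sqrt{\frac{M_i}{n\lambda}}\Big\}.$$

**Theorem 3.** *Every sampling with marginals $q$ has $\mathcal C\ge\mathcal C^\circ/3$. If its indicator vector satisfies $\operatorname{Cov}(\mathbf 1_S)\preceq2\operatorname{diag}(q)$, then $\mathcal C=O(\mathcal C^\circ\log(2\tau))$.*

The covariance condition holds for every fixed-size sampling with nonpositive pairwise correlations. Indeed, the covariance matrix then has zero row sums and nonpositive off-diagonal entries, so it is at most twice its diagonal. Pivotal sampling has these properties and exists whenever $\sum_iq_i$ is an integer (Deville and Tillé, 1998; Srinivasan, 2001). For serial samplings in Case I, minimizing $\mathcal C^\circ$ gives the square-root rule of Allen-Zhu et al. (2016).

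### 5.2 A sampling that loses the mini-batch speedup

Let $b\ge2$ and $n=4b$. Take $q_i=\frac12-\frac1{4b}$ for $i\le2b$ and $q_i=\frac1{4b}$ otherwise, and let $L_i=4\bar Lq_i$. These are importance sampling marginals for batch size $b$.

On this input, Algorithm 3 of He et al. (2018) returns a uniform $b$-subset of $[2b]$ with probability $1-1/b$. Otherwise it returns a uniform $b$-subset of $[n]$.

**Proposition 1.** *This sampling has $\mathcal C_{\rm I}\ge\sqrt{n\kappa}/8$, whereas $\mathcal C_{\rm I}^\circ=2\sqrt\kappa$.*

With these marginals held fixed, batches of $n/4$ examples leave the rate at the serial value $\sqrt{n\kappa}$. For $n^2\le\kappa\le n^{O(1)}$, pivotal sampling with the same marginals is faster by $n^{1/2-o(1)}$.

### 5.3 Expected Separable Overapproximation is not tight

Arrange $n=m^2$ losses with equal $L_i$ in a square grid. One sampling draws a uniform row. The other tosses a fair coin and draws a uniform row or a uniform column. Both have batch size $m$ and marginals $1/m$.

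**Proposition 2.** *Both samplings have $m\le\tau=O(m\log2m)$. Up to factors $O(\log2n)$, their values of $\mathcal C$ are as follows.*

| Sampling | Case I | Case II |
|---|---|---|
| rows | $n^{1/4}\sqrt\kappa$ | $n^{3/8}\sqrt\kappa$ |
| rows or columns | $\sqrt\kappa$ | $n^{1/4}\sqrt\kappa$ |

The second sampling agrees with the first half of the time. Hence any ESO inequality $\mathbf E\|\sum_{i\in S}h_i\|^2\le\sum_iq_i\nu_i\|h_i\|^2$ for the second holds for the first with $2\nu$ in place of $\nu$. Consider a guarantee for (P) that depends on the sampling only through $q$ and $\nu$, and that changes by a constant factor when $\nu$ doubles. By Theorem 2 it cannot beat the first line of the table, up to logarithms. Algorithm 2 attains the second line, up to the factors in Theorem 1.

The appendix also shows that plans with nonnegative weights cannot reach the estimation accuracy behind the second line.

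## A Appendix

### A.1 Preliminaries and technical results

Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. If $h$ is convex with an $L$-Lipschitz gradient, then (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla h(x)-\nabla h(y)\|^2\le2L\,D_h(x,y).\tag{5}$$

If $h$ is differentiable and $\mu$-strongly convex, and $\tilde h=h+\langle e,\cdot\rangle$, then
$$\Big|\sqrt{G_{\tilde h}(x)}-\sqrt{G_h(x)}\Big|\le\frac{\|e\|}{\sqrt{2\mu}}.\tag{6}$$
To see this, let $\bar x$ minimize $h$. Strong convexity gives
$$\tilde h(x)-\tilde h(\bar x)\le G_h(x)+\|e\|\sqrt{2G_h(x)/\mu},\qquad G_{\tilde h}(\bar x)\le\frac{\|e\|^2}{2\mu}.$$
Adding these proves one direction of (6). The other follows by symmetry.

We also use the minimax theorem in the following form (Sion, 1958). In finite dimensions, if $\mathcal A$ is convex and $\mathcal V$ is convex and compact, then
$$\inf_{E\in\mathcal A}\max_{V\in\mathcal V}\langle E,V\rangle=\max_{V\in\mathcal V}\inf_{E\in\mathcal A}\langle E,V\rangle.$$

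### A.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $k$ be the length of the plan used, with $k=\tau$ for covering. If $k\ge1$, then $\sigma(k-1)\ge\beta$, so $k\le\mathcal C\sqrt{\lambda/\beta}$ by (4). This gives the iteration count. A successful covering has no error, so assume $k<\tau$.

Let $x^*$ minimize $\Phi$. Put $a_i=\nabla f_i(x)-\nabla f_i(y)$ and $B=G_\Phi(x)+G_\Phi(y)$. Note that
$$G_\Phi(\xi)=D_f(\xi,x^*)+\frac\mu2\|\xi-x^*\|^2,$$
and that both terms are nonnegative.

In Case I, insert $\nabla f_i(x^*)$ in $a_i$ and apply (5). This gives $\frac1n\sum_i\|a_i\|^2/L_i\le4B$, so $\operatorname{err}(a)\le4\beta B$. In Case II,
$$\operatorname{err}(a)\le\beta^2\|x-y\|^2\le4\beta^2B/\mu\le4\beta B.$$

By Markov's inequality, each copy lies within $R=4\sqrt{\beta B}$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-\delta$. On this event the selected ball has radius at most $2R$ and contains one of those copies. Its centre is then within $3R$ of the target. ∎

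*Proof of Lemma 2.* Assume $x^*=0$ and $\Phi(0)=0$, and write $\psi=\psi(x,z)$. Let $p=(1-1/s)x$. Then
$$p-\frac{sx+z}{s+1}=-\frac1s\cdot\frac{x+sz}{s+1}.$$
Strong convexity of $\Phi$ and convexity of the squared norm give
$$h(p)\le\Big(1-\frac1s\Big)\Phi(x)-\frac{(s-1)\mu}{2s^2}\|x\|^2+\frac{(s-1)\mu}{2s^2}\big(\|x\|^2+s\|z\|^2\big)=\Big(1-\frac1s\Big)\psi^2.$$
The function $h$ is nonnegative and $s^2\mu$-strongly convex. Its minimizer $\bar x$ therefore satisfies
$$h(\bar x)+\frac{s^2\mu}2\|\bar x-p\|^2\le\Big(1-\frac1s\Big)\psi^2.$$
We also have
$$z^+=s(x^+-p),\qquad\Phi(x^+)\le h(\bar x)+G_h(x^+),\qquad\frac{s^2\mu}2\|x^+-\bar x\|^2\le G_h(x^+).$$
The triangle inequality in $\mathbb R^2$ now yields
$$\psi(x^+,z^+)\le\Big(1-\frac1{2s}\Big)\psi+\sqrt{2G_h(x^+)}.\tag{7}$$

Next, $G_h(x)\le h(x)\le\Phi(x)+\frac\mu2\|x-z\|^2\le3\psi^2$. Applying (6) at $x^+$ and at $x$, with modulus $s^2\mu$, we obtain
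$$\sqrt{G_h(x^+)}\le\frac{\sqrt3}{20s}\,\psi+\frac{2\|e\|}{s\sqrt{2\mu}}.$$
Substitute this into (7) and use $\sqrt6/20<1/8$. ∎

### A.3 Proof of Theorem 1

*Correctness.* Suppose that all estimates and coverings succeed. We claim that $\mathrm{Solve}(\ell,y,g)$ returns a point $x$ with
$$G_\Phi(x)\le(20s)^{-2}G_\Phi(y),\tag{8}$$
where $\Phi$ is the subproblem $(\mu_\ell,y,g)$. Let $H$ be the least level with $\mu_H\ge30s\bar L$. We argue by downward induction from $H$, writing $\mu=\mu_\ell$.

At level $H$ we have $\nabla\Phi(x)=\nabla f(x)-\nabla f(y)$, which has norm at most $\bar L\|g\|/\mu$. Hence $G_\Phi(x)\le\bar L^2\|g\|^2/(2\mu^3)$. Smoothness gives $G_\Phi(y)\ge\|g\|^2/(4\mu)$. Since $2\bar L^2/\mu^2\le(20s)^{-2}$, (8) holds.

Now let $\ell<H$. Let $e_t$ be the error of $\Delta_t$, and let $h$ be the function of Lemma 2 at $(x_t,z_t)$. Then $g_t=\nabla h(x_t)+e_t$. So the subproblem $(\mu_{\ell+1},x_t,g_t)$ equals $h+\langle e_t,\cdot\rangle$ up to a constant, and Lemma 2 applies by the induction hypothesis.

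Write $\psi_t=\psi(x_t,z_t)$. Lemma 1 gives $\|e_t\|\le\sqrt\mu\,(\psi_t+\psi_0)/(480s)$, and therefore
$$\psi_{t+1}\le\Big(1-\frac1{4s}\Big)\psi_t+\frac{\psi_0}{240s^2}.$$
It follows that
$$\psi_N\le\Big(e^{-N/(4s)}+\frac1{60s}\Big)\psi_0\le\frac{\psi_0}{30s}.$$
Since $\psi_0^2\le2G_\Phi(y)$, this proves (8).

In Algorithm 2, the repeated calls reduce $G_{h_t}$ by a factor of at least $(20s_0)^2$. Apply Lemma 2 to $P$ with parameter $s_0$ and $e=0$. Since $\psi(0,0)^2\le\frac12(\bar L+2\lambda)\|w^*\|^2$, we get
$$\|x_{N_0}-w^*\|^2\le3\kappa\,e^{-3N_0/(4s_0)}\|w^*\|^2\le\epsilon^2\|w^*\|^2.$$

*Cost.* Because $\mu_0\ge\bar L/\tau^2$, we have $H\le2+\log(6\tau)/\log s$. Also $2\le N/s\le5\log(60s)$. Thus $\Gamma:=s^2(N/s)^H$ has the stated size, and $\log(N^H)=O(\log(2\tau))$.

The run makes $O(N_0N^H\log(2\kappa))$ estimates and coverings. Each uses fresh batches, drawn after its subproblem is fixed. We can therefore choose $\delta$ with $\log(1/\delta)=O(\Lambda)$ so that all of them succeed with probability at least $3/4$.

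One call at level $0$ makes $N^{\ell+1}$ estimates at each level $\ell<H$. By Lemma 1, each of these costs $O(\mathcal C\Lambda s^{1-\ell}/s_0)$ iterations. The call therefore costs $O(\Gamma\mathcal C\Lambda/s_0)$, and the covering before it costs $O(\tau\Lambda)$.

There are $O(s_0\Lambda^2\log(1/\epsilon))$ such calls. The bound follows from $s_0\tau\le2\tau+\sqrt\kappa\le2\tau+\mathcal C$. ∎

### A.4 Proof of Lemma 3

Write $\sigma=\sigma(k-1)$. From $\mathcal C\ge\sqrt\kappa$ we get $\bar L/\tau^2\le\sigma\le\bar L$.

*Step 1: vectors that are hard for every plan.* We have $\operatorname{err}(a)=\langle E,V\rangle$, where $V$ is the Gram matrix of the $a_i$ and $E=n^{-2}\,\mathbf E(c-\mathbf 1)(c-\mathbf 1)^T$. The matrices $E$ of $(k-1)$-step plans form a convex set, because plans can be mixed. The Gram matrices allowed in (2) or (3) form a compact convex set.

Apply the minimax theorem, and in Case I multiply the resulting vectors by $\sqrt\sigma$. This gives $a_1,\dots,a_n\in\mathbb R^n$ with $\operatorname{err}(a)\ge\sigma^2$ for every $(k-1)$-step plan. They satisfy
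$$\frac1n\sum_i\frac{\|a_i\|^2}{L_i}\le\sigma\quad\text{(Case I)},\qquad\|a_i\|\le L_i\quad\text{(Case II)}.$$
Their average $\bar a$ has $\|\bar a\|\le\bar L$; in Case I this follows from Cauchy–Schwarz.

Let $d(U)$ be the distance from $\bar a$ to $\operatorname{span}\{a_i:i\in U\}$. A plan may output weights that realize this distance. Hence every $(k-1)$-step plan has
$$\mathbf E\,d(U)^2\ge\sigma^2.\tag{9}$$
In particular $\|\bar a\|\ge\sigma$.

*Step 2: constant probability.* Every plan with $\lfloor(k-1)/J\rfloor$ steps has $d(U)\ge\sigma/2$ with probability at least $1/2$. Otherwise $J$ independent repetitions, padded to $k-1$ steps, would give
$$\mathbf E\,d(U)^2\le\sigma^2/4+2^{-J}\bar L^2<\sigma^2,$$
contradicting (9).

*Step 3: from distance to angle.* Let $u_0=\bar a/\|\bar a\|$. Let $Z$ be the symmetric contraction that multiplies $u_0$ by $\sigma/(4\|\bar a\|)$ and fixes $u_0^\perp$. The vectors $a_i'=Za_i$ have average $\sigma u_0/4$.

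If $d(U)\ge\sigma/2$, there is a unit vector $y$ orthogonal to $\{a_i:i\in U\}$ with $\langle y,\bar a\rangle\ge\sigma/2$. Then $Z^{-1}y$ is orthogonal to $\{a_i':i\in U\}$. Its component along $u_0$ is at least $2$, and the rest has norm at most $1$. So the projection of $u_0$ onto $\operatorname{span}\{a_i':i\in U\}$ has norm at most $1/\sqrt5$.

*Step 4: truncation.* Set $v_i=a_i'/32$ if $\|a_i'\|\le32L_i$, and $v_i=0$ otherwise. In Case II nothing is removed. In Case I the removed vectors satisfy
$$\frac1n\sum_{\text{removed}}\|a_i'\|\le\frac1{32n}\sum_i\frac{\|a_i\|^2}{L_i}\le\frac\sigma{32}.$$
Writing the average of the $v_i$ as $\rho u$, we obtain $\|32\rho u-\sigma u_0/4\|\le\sigma/32$. Thus $\rho\ge7\sigma/1024$, and property 1 follows. Property 2 holds because $\frac1n\sum_i\|v_i\|^2/L_i\le\sigma/1024$.

Finally, if $d(U)\ge\sigma/2$, then
$$\|\Pi_Uu\|\le\frac{1/(4\sqrt5)+1/32}{7/32}<\frac1{\sqrt2}.$$
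With Step 2 this proves property 3. ∎

### A.5 Proof of Lemma 4

*The operators.* Consider the Hilbert space $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^n)^{\otimes j}$, and let $\xi_0$ be the unit vector of degree $0$. For $v\in\mathbb R^n$ put $R_v\xi=\xi\otimes v$. Then $\|R_v\|=\|v\|$. The adjoint $R_v^*$ contracts the last tensor factor with $v$ and annihilates $\xi_0$.

Let $\omega\in(0,1)$ solve $\rho(1-\omega)^2=4\omega\lambda$. Writing $\omega=e^{-\gamma}$, this says $\sinh(\gamma/2)=\sqrt{\lambda/\rho}$, so $\gamma\le2\sqrt{\lambda/\rho}$. Considering $\omega\le1/2$ and $\omega>1/2$ separately shows that $1-\omega\ge1/(2\sqrt\kappa)\ge2^{-r}$.

The vector $x^\infty=\sum_{j\ge0}\omega^ju^{\otimes j}$ satisfies
$$R_v^*x^\infty=\omega\langle v,u\rangle x^\infty,\qquad R_ux^\infty=(x^\infty-\xi_0)/\omega.\tag{10}$$
We construct self-adjoint operators $A_i$, with average $A$, such that $(A+\lambda I)x^\infty$ is a multiple of $\xi_0$.

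In **Case I**, Lemma 3 lets us choose $\pi_i>0$ with $\|v_i\|^2/L_i\le\pi_i\le L_i$ and $\frac1n\sum_i\pi_i=\rho$. Put
$$B_i=\big((1-\omega)\pi_i+\omega\langle v_i,u\rangle\big)I-R_{v_i}^*,\qquad A_i=\frac1{4\pi_i}B_i^*B_i.$$
Both $\pi_i$ and $\|v_i\|$ are at most $\sqrt{\pi_iL_i}$. Hence $\|B_i\|\le2\sqrt{\pi_iL_i}$ and $0\preceq A_i\preceq L_iI$. By (10), $B_ix^\infty=(1-\omega)\pi_ix^\infty$. The average of the $B_i^*$ is $\rho(I-R_u)$. Therefore
$$Ax^\infty=\frac{\rho(1-\omega)}4(I-R_u)x^\infty=-\lambda x^\infty+\frac{\rho(1-\omega)}{4\omega}\xi_0.$$

In **Case II**, put
$$A_i=\frac14\Big(\frac{2\rho L_i}{\bar L}I-R_{v_i}-R_{v_i}^*\Big).$$
Then $\|A_i\|\le L_i$ and $A=\frac\rho4(2I-R_u-R_u^*)\succeq0$. By (10),
$$Ax^\infty=-\lambda x^\infty+\frac\rho{4\omega}\xi_0.$$

In both cases set $g_i=(A+\lambda I)x^\infty\in\mathbb R\xi_0$ for all $i$. The resulting problem on $\mathcal H$ has minimizer $x^\infty$.

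*The reachable space.* A *word* is a tensor $v_{i_1}\otimes\dots\otimes v_{i_j}$ whose letters satisfy $i_l\in S_{t_l}$ for some times $t_1<\dots<t_j$. Let $\mathcal W_t$ be the span of $\xi_0$ and all words with $t_j\le t$.

For $i\in S_t$, the operator $R_{v_i}^*$ preserves $\mathcal W_{t-1}$, and $R_{v_i}$ maps it into $\mathcal W_t$. Each $A_i$ is a linear combination of $I$, $R_{v_i}$, $R_{v_i}^*$ and $R_{v_i}R_{v_i}^*$. By induction, $\mathcal K_t\subseteq\mathcal W_t$.

*The distance to that space.* For $p\le M$, let $U_p$ be the union of the batches in window $p$ up to time $T$, omitting the batch that closes the window. Each $U_p$ is blind. Define
$$y_p=u^{\otimes r}-(\Pi_{U_p}u)^{\otimes r}.$$
This tensor is orthogonal to every product of $r$ vectors $v_i$ with $i\in U_p$. Moreover,
$$\langle y_p,u^{\otimes r}\rangle=\|y_p\|^2\ge1-2^{-r}\ge\omega^2.$$
For $j\ge M(r+1)$ let
$$y=(y_1\otimes u)\otimes\dots\otimes(y_M\otimes u)\otimes u^{\otimes(j-M(r+1))}.$$

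We claim that $y$ is orthogonal to every word of length $j$ in $\mathcal W_T$. Cut the first $M(r+1)$ letters of the word into $M$ groups of $r+1$. Let $p$ be the least index such that the last letter of group $p$ comes from a window numbered at most $p$. Such an index exists, since $p=M$ qualifies.

If $p>1$, the last letter of group $p-1$ comes from a window numbered at least $p$. So for any $p$, all of group $p$ comes from window $p$. The times increase strictly, so its first $r$ letters precede the closing batch and have indices in $U_p$. Their product is orthogonal to $y_p$, which proves the claim.

Hence $u^{\otimes j}$ has distance at least $\|y\|\ge\omega^M$ from the degree-$j$ part of $\mathcal W_T$. The space $\mathcal W_T$ is the orthogonal sum of its parts of each degree. Summing over $j\ge M(r+1)$ gives
$$\operatorname{dist}(x^\infty,\mathcal W_T)\ge\omega^{M(r+2)}\|x^\infty\|.\tag{11}$$

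*Finite dimension.* Restrict the losses to tensors of degree at most $m$, where $m\ge T$. This preserves admissibility and the inclusion $\mathcal K_T\subseteq\mathcal W_T$. As $m\to\infty$, the restricted optimal values converge to the optimal value on $\mathcal H$. By strong convexity the restricted minimizers converge to $x^\infty$.

Since $M\le T$, one sufficiently large $m$ gives (11) for the restricted minimizer, with an extra factor $0.9$, for all batch sequences. ∎

### A.6 Proof of Lemma 5

Let the fixed instance have dimension $F$. Let $N_1$ bound the number of points named by the method, including its output. Take $D=100N_1F$ and a unit vector $e\in\mathbb R^D$. Let $Q$ be a uniformly random isometry from $\mathbb R^{FD}$ onto the space of $F\times D$ matrices with the Frobenius norm. Define
$$f_i(w)=\tfrac12\operatorname{tr}(X^TA_iX)-g_i^TXe,\qquad X=Qw.$$
This instance is admissible. It has $Qw^*=x^*e^T$ and $\nabla f_i(w)=Q^{-1}(A_iX-g_ie^T)$.

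Let $Y_1,\dots,Y_{N_1}$ be independent standard Gaussian $F\times D$ matrices. We generate $Q$ during the run. At any moment $Q$ has been fixed on a subspace $\mathcal M$. Given the past, it is a uniformly random isometry from $\mathcal M^\perp$ onto $(Q\mathcal M)^\perp$.

When the method names a point outside $\mathcal M$, take the normalized component of that point in $\mathcal M^\perp$. Map it to the normalized projection of the next unused $Y_l$ onto $(Q\mathcal M)^\perp$. When an answer requires the preimage of a matrix outside $Q\mathcal M$, extend $Q^{-1}$ in the same way, using separate randomness. By rotation invariance this generates the correct distribution. Function values are determined by $X$ and need no extension.

Let $W\subseteq\mathbb R^D$ be the span of the rows of all the $Y_l$, and put
$$\mathcal Z_t=\{\xi e^T+Y:\ \xi\in\mathcal K_t,\ \text{every row of }Y\text{ lies in }W\}.$$
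We claim that $Q\mathcal M\subseteq\mathcal Z_t$ after iteration $t$. The points of iteration $t$ are named before it is answered, and processing them adds only Gaussian matrices to $Q\mathcal M$. By induction, their images $X$ lie in $\mathcal Z_{t-1}$. For $i\in S_t$ we then have $A_iX-g_ie^T\in\mathcal Z_t$, which proves the claim. For the same reason $Q\hat w\in\mathcal Z_T$.

Let $\Pi$ project onto $W^\perp$. Multiplying $Q\hat w-x^*e^T$ on the right by $\Pi$ gives
$$\|\hat w-w^*\|\ge\operatorname{dist}(x^*,\mathcal K_T)\,\|\Pi e\|.$$
The space $W$ is uniformly distributed and has dimension $N_1F$, so $\mathbf E(1-\|\Pi e\|^2)=0.01$. By Markov's inequality, $\|\Pi e\|^2\ge0.9$ with probability at least $0.9$. ∎

### A.7 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Consider a method that succeeds in $T$ iterations on all admissible quadratic instances.

Suppose first that $T<\tau$. On $\mathbb R^n$, take $A_i=0$ and $g_i=e_i-(1-\eta)\mathbf 1/n$, where $e_i$ are the coordinate vectors and $\eta>0$. The minimizer $x^*$ is a nonzero multiple of $\mathbf 1$. If an index $j$ is never sampled, then $\mathcal K_T$ is orthogonal to $(1-\eta)\mathbf 1+n\eta e_j$. For small $\eta$ this gives $\operatorname{dist}(x^*,\mathcal K_T)\ge0.9\|x^*\|$.

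On the random instance of Lemma 5, the method's choices of samplings form a plan, with the instance counted as private randomness. So some index is missed with probability greater than $1/2$. The method then fails with probability greater than $0.4$, a contradiction. Hence $T\ge\tau$.

Now apply Lemma 5 to the instance of Lemma 4, and continue sampling arbitrarily after time $T$. Condition on the instance and on the history before a window starts. The subsequent choices form a plan. By Lemma 3, the window has length at least $\lfloor(k-1)/J\rfloor+1\ge k/J$ with probability at least $1/2$.

At most $1+TJ/k$ windows of this length start by time $T$. Whether a window starts by time $T$ is known before it starts. Since $k\le\tau\le T$, it follows that
$$\mathbf E\,M\le2(1+TJ/k)\le2T(J+1)/k.$$
Thus $M\le4T(J+1)/k$ with probability at least $1/2$. With positive probability, this event occurs together with the event of Lemma 5 and the success of the method. On that intersection,
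$$\epsilon\ge0.81\exp\Big(-\frac{8T(J+1)(r+2)}k\sqrt{\frac{150\lambda}{\sigma(k-1)}}\Big).$$
For $\epsilon\le1/4$ we have $\log(0.81/\epsilon)\ge\frac12\log(1/\epsilon)$. Rearranging gives
$$T\ge\frac{\mathcal C\log(1/\epsilon)}{200(J+1)(r+2)}.\qquad∎$$

*Proof of Corollary 1.* If $\|a_i\|\le L_i$ for all $i$, then $\frac1n\sum_i\|a_i\|^2/L_i\le\bar L$. Hence $\sigma_{\rm II}^2\le\bar L\sigma_{\rm I}$. For $k\le\tau$ this yields
$$k^2\sigma_{\rm II}(k-1)/\lambda\le k\sqrt\kappa\cdot k\sqrt{\sigma_{\rm I}(k-1)/\lambda}\le\tau\sqrt\kappa\,\mathcal C_{\rm I}.\qquad∎$$

### A.8 Proof of Theorem 3

*Lower bound.* Fix $i$, and let $k=\lceil1/(2q_i)\rceil\le\tau$. In $k-1$ batches, each $j$ with $q_j\le q_i$ is missed with probability at least $1/2$. In Case I let $a_i$ be the only nonzero vector. In Case II take orthogonal vectors $a_j$ of norm $L_j$. Either choice gives $\sigma(k-1)\ge M_i/(2n)$. Together with $\mathcal C\ge\sqrt\kappa$, this shows $\mathcal C\ge\mathcal C^\circ/3$.

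*Upper bound.* Put $K=\lambda(\mathcal C^\circ)^2$, so that $\bar L\le K$ and $M_i\le nKq_i^2$. Let $1\le k<\tau$ and $\theta=4\log(2\tau)/k$. Choose the weights as follows.

- If $q_i>\theta$, let $c_i=1$ when $i\in U$, and $c_i=0$ otherwise.
- If $q_i\le\theta$, let $c_i$ be the number of batches containing $i$, divided by $kq_i$.

An index of the first kind is missed with probability at most $\tau^{-4}$. By Cauchy–Schwarz, the squared error of that part is at most $\big(\frac1n\sum_{\text{missed}}L_i\big)\big(\frac1n\sum_i\|a_i\|^2/L_i\big)$. The covariance condition bounds the second part. Together,
$$\operatorname{err}(a)\le\frac{2\bar L}{\tau^4}\cdot\frac1n\sum_i\frac{\|a_i\|^2}{L_i}+\frac4{n^2k}\sum_{q_i\le\theta}\frac{\|a_i\|^2}{q_i}.$$

In Case I this gives $\sigma(k)\le2\bar L\tau^{-4}+4K\theta/k$.

In Case II, $\sum_{q_i\le t}L_i^2\le n^2K^2t^4$ for every $t>0$. Summing over dyadic ranges of $q_i$ gives $\sum_{q_i\le\theta}L_i^2/q_i\le3n^2K^2\theta^3$. Hence $\sigma(k)^2\le2\bar L^2\tau^{-4}+12K^2\theta^3/k$.

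In both cases $\sigma(k)=O(K\log^2(2\tau)/k^2)$, and the claim follows from (4). ∎

### A.9 Proof of Propositions 1 and 2

*Proof of Proposition 1.* The value of $\mathcal C_{\rm I}^\circ$ follows by substitution. Let $k=\lceil b/2\rceil\le\tau$. With probability at least $1/2$, the first $k-1$ batches contain no index above $2b$. Take scalars $a_i=L_i$ for $i>2b$, and $a_i=0$ otherwise. Both their average and $\frac1n\sum_ia_i^2/L_i$ equal $\bar L/(2b)$. Hence $\sigma_{\rm I}(k-1)\ge\bar L/(4b)$, and $\mathcal C_{\rm I}\ge\sqrt{b\kappa}/4=\sqrt{n\kappa}/8$. ∎

*Proof of Proposition 2.* The bounds on $\tau$ follow from the batch size and the marginals. Note that
$$\mathbf E(c-\mathbf 1)(c-\mathbf 1)^T\preceq\theta nI\quad\Longrightarrow\quad\sigma_{\rm I}(k)\le\theta\bar L\ \text{ and }\ \sigma_{\rm II}(k)\le\sqrt\theta\,\bar L.\tag{12}$$

Condition on drawing $k_1$ rows and $k_2=k-k_1$ columns. Let $x_j=1-mn_j/k_1$, where $n_j$ counts the draws of row $j$, and let $x=\mathbf 1$ if $k_1=0$. Then $\mathbf E\,xx^T\preceq\frac{2m}{k_1+1}I$. Define $y$ from the columns in the same way. The vectors $x$ and $y$ are conditionally independent.

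Give cell $(j,l)$ the weight
$$c_{jl}=1-x_jy_l.$$
This weight vanishes unless row $j$ or column $l$ was drawn. Since $\mathbf 1-c=x\otimes y$, (12) holds with
$$\theta=\mathbf E\frac4{(k_1+1)(k_2+1)}.$$

For rows alone, $\theta=4/(k+1)$. For rows or columns, use
$$\frac1{(k_1+1)(k_2+1)}=\frac1{k+2}\Big(\frac1{k_1+1}+\frac1{k_2+1}\Big),\qquad\mathbf E\frac1{k_1+1}\le\frac2{k+1},$$
to get $\theta\le16/(k+1)^2$. Substituting in (4) gives all four upper bounds.

For the lower bounds take $k-1=\lfloor m/2\rfloor$. For rows alone, give all cells of row $j$ the same vector $e_j$. At least half of the rows are missed, so
$$\sigma_{\rm I}(k-1)\ge\frac{\bar L}{2m},\qquad\sigma_{\rm II}(k-1)\ge\frac{\bar L}{\sqrt{2m}}.$$
For rows or columns, at least half of the cells are missed. Orthonormal $a_i$ then give $\sigma_{\rm II}(k-1)\ge\bar L/\sqrt{2n}$. Finally, $\mathcal C_{\rm I}\ge\sqrt\kappa$ always holds. ∎

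*Negative weights are needed.* Let $1\le k\le m/4$, suppose that $c\ge0$, and take the unit vectors $a_{jl}=(1,e_j,e_l)/\sqrt3$. If $\frac1n\sum c_{jl}<3/4$, the first coordinate alone gives squared error at least $1/48$.

Otherwise, consider the at most $k$ coordinates that correspond to drawn rows and columns. They sum to at least $3/(4\sqrt3)$ in the estimate, and to at most $1/(4\sqrt3)$ in the true average. The squared error is then at least $1/(12k)$.

Thus nonnegative weights give $\operatorname{err}(a)\ge1/(48k)$, while the signed weights above give $\operatorname{err}(a)\le16/(k+1)^2$.
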